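# Polylogarithmic Reductions and Input-Sparsity Algorithms for $L_\infty$-Constrained Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast Bellman updates make each iteration on a robust Markov decision process (RMDP) cheap, but the number of value iterations still grows with the horizon $H=1/(1-\gamma)$. This paper lowers the cost of the entire solution when the ambiguity sets are $L_\infty$ balls intersected with the whole probability simplex and rewards do not depend on the next state. For SA-rectangular sets, with arbitrary budgets and any discount factor, we reduce the RMDP in nearly linear time to polylogarithmically many ordinary MDPs of essentially the same size. With $S$ states, $A$ actions, and $N$ nonzero nominal probabilities, randomized solvers then find an $\epsilon$-optimal policy in $\tilde{\mathcal O}(S^2A+S^{2.5})$ time and evaluate a policy in $\tilde{\mathcal O}(N)$ time. For S-rectangular sets, we give a randomized algorithm that runs in $\tilde{\mathcal O}(N+H\sqrt{NSA})$ time, which is nearly linear when $N\ge SAH^2$. All bounds count arithmetic operations and hide factors polylogarithmic in $S$, $A$, $H$, $1/\epsilon$, and the inverse failure probability.

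## 1 Introduction

A policy optimized for an estimated Markov decision process (MDP) may perform poorly on the true system. Robust MDPs (RMDPs) guard against this by letting an adversary, called nature, choose the transition probabilities from an *ambiguity set* (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann, Kuhn, and Rustem, 2013). A basic question is how much computation this protection costs.

For a single Bellman update, the cost is small. Behzadian, Petrik, and Ho (2021) update one state in quasi-linear time for $L_\infty$ ambiguity sets, and fast updates exist for several other sets (Ho, Petrik, and Wiesemann, 2018, 2026). Solving the RMDP is a different matter. Value iteration sweeps the model $\tilde{\mathcal O}(H)$ times, for a total of $\tilde{\mathcal O}(S^2AH)$ operations. Ordinary MDPs admit much faster algorithms, based on interior-point methods (van den Brand et al., 2021), variance reduction (Sidford et al., 2018; Jin et al., 2024, 2025), and directed Laplacian solvers (Cohen et al., 2016, 2018). These algorithms rely on a fixed transition matrix, whereas nature's choice changes with the value function.

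Our main result is that SA-rectangular $L_\infty$-constrained RMDPs have the same high-accuracy complexity as ordinary MDPs, up to polylogarithmic factors. A deterministic reduction solves the RMDP with polylogarithmically many calls to any MDP solver. All calls use one transition matrix and differ only in their rewards. For every discount factor, robust policy evaluation therefore takes nearly linear time, and so does policy optimization on dense models with $A\ge\sqrt S$.

Our second result concerns S-rectangular sets, where nature divides one budget among the actions. We solve these RMDPs in $\tilde{\mathcal O}(N+H\sqrt{NSA})$ time, matching the bound of Jin et al. (2025) for ordinary MDPs. On dense models this improves on value iteration by a factor of $\min\{H,\sqrt S\}$, up to logarithms. The result extends to $L_1$ and $L_2$ balls.

Several ingredients come from earlier work. That nature fills the lowest-valued states first is due to Givan, Leach, and Dean (2000), and it underlies the receivers and donors of Behzadian, Petrik, and Ho (2021). Robust updates are known to split into a linear part and a shared scalar for contamination sets (Wang and Zou, 2021) and for norm balls with inactive non-negativity constraints (Kumar et al., 2022). We show that $\mathcal O(\log S)$ scalars control the slow convergence for arbitrary $L_\infty$ budgets. We find these scalars with the pyramid-cutting method of Chen, Li, and Yannakakis (2024); see also Haslebacher et al. (2025). The S-rectangular algorithm adapts variance reduction (Sidford et al., 2018) and truncation (Jin et al., 2024).

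Recent work gives strongly polynomial bounds for SA-rectangular RMDPs with a fixed discount factor (Asadi et al., 2026; Zhong and Ye, 2026). A further preprint (arXiv:2612.22698) gives polynomial time for all discount factors. These results cover models more general than ours, but to our knowledge none gives nearly linear time. In particular, they allow nature to be confined to prescribed successor states, which makes the model contain turn-based stochastic games. Our results require that nature may move mass to any state, as in Behzadian, Petrik, and Ho (2021).

Section 2 defines the model, Section 3 presents the reduction, and Section 4 treats S-rectangular sets. Section 5 compares running times. Proofs are in the appendices.

*Notation:* Vectors are bold, $\Delta^S$ is the probability simplex, $(x)_+=\max\{x,0\}$, and $\|\cdot\|$ is the $L_\infty$-norm. For an accuracy $\epsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, let $\mathcal L=\lceil\log_2(4SAH/(\epsilon\delta))\rceil$, with $\delta=1/2$ in deterministic statements. The symbol $\tilde{\mathcal O}$ hides fixed powers of $\mathcal L$. Time counts real arithmetic operations, including square roots, rounding, and uniform random draws.

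## 2 Preliminaries: Robust MDPs

The RMDP has states $1,\dots,S$, actions $1,\dots,A$, rewards $r_{s,a}\in[0,1]$, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Each nominal distribution $\bar{\boldsymbol p}_{s,a}\in\Delta^S$ is given as a list of its $N_{s,a}$ nonzero entries. The input size is $N=\sum_{s,a}N_{s,a}$, so $SA\le N\le S^2A$.

Nature's response to a value function $\boldsymbol v$ with a budget $\xi\ge0$ is

$$q_{s,a}(\xi,\boldsymbol v)=r_{s,a}+\gamma\min_{\boldsymbol p\in\Delta^S}\{\boldsymbol p^\mathsf T\boldsymbol v\mid\|\boldsymbol p-\bar{\boldsymbol p}_{s,a}\|\le\xi\}.\tag{1}$$

This function is convex and non-increasing in $\xi$, and constant for $\xi\ge1$. For $\boldsymbol v\in[0,H]^S$, we have $q_{s,a}(0,\boldsymbol v)-q_{s,a}(\xi,\boldsymbol v)\le SH\xi$, so convexity makes it $SH$-Lipschitz in $\xi$.

*SA-rectangular sets* have one budget $\kappa_{s,a}$ per pair, which we may take in $[0,1]$. Their Bellman operator is

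$$(\mathfrak T\boldsymbol v)_s=\max_a q_{s,a}(\kappa_{s,a},\boldsymbol v).\tag{2}$$

*S-rectangular sets* have one budget $\kappa_s$ per state, which we may take in $[0,A]$. With $\Xi_s=\{\boldsymbol\xi\in\mathbb R^A_+\mid\sum_a\xi_a\le\kappa_s\}$, their Bellman operator is

$$(\mathfrak T\boldsymbol v)_s=\max_{\boldsymbol d\in\Delta^A}\min_{\boldsymbol\xi\in\Xi_s}\sum_a d_a\,q_{s,a}(\xi_a,\boldsymbol v)=\min_{\boldsymbol\xi\in\Xi_s}\max_a q_{s,a}(\xi_a,\boldsymbol v).\tag{3}$$

The second equality is the minimax theorem.

Both operators are monotone $\gamma$-contractions that map $[0,H]^S$ into itself. Their fixed point $\boldsymbol v^\star$ is the optimal robust value function. Fixing the action distributions to those of a stationary randomized policy $\pi$ gives an operator $\mathfrak T^\pi$ with the same properties and fixed point $\boldsymbol v^\pi$ (Iyengar, 2005; Wiesemann, Kuhn, and Rustem, 2013). The policy is *$\epsilon$-optimal* if $\boldsymbol v^\pi\ge\boldsymbol v^\star-\epsilon\mathbf 1$.

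## 3 Reducing SA-Rectangular RMDPs to Ordinary MDPs

Section 3.1 shows that a few ordinary MDPs suffice to solve the RMDP once $\mathcal O(\log S)$ statistics of $\boldsymbol v^\star$ are known. Section 3.2 searches for these statistics.

### 3.1 Properties of Nature's Response

Fix a pair $(s,a)$ and drop its subscripts. Define the *floor* $\boldsymbol\ell$, the *free mass* $\mu$, and the *capacities* $\boldsymbol w$ by

$$\ell_i=(\bar p_i-\kappa)_+,\qquad\mu=\sum_i\min\{\bar p_i,\kappa\},\qquad w_i=\kappa+\min\{\bar p_i,\kappa\}.$$

Then $\mathbf 1^\mathsf T\boldsymbol\ell=1-\mu$, $\kappa\le\mu\le S\kappa$, and $\kappa\le w_i\le2\kappa$. Substituting $\boldsymbol p=\boldsymbol\ell+\boldsymbol x$ in (1) gives

$$q(\kappa,\boldsymbol v)=r+\gamma\boldsymbol\ell^\mathsf T\boldsymbol v+\gamma R(\boldsymbol v),\qquad R(\boldsymbol v)=\min\{\boldsymbol x^\mathsf T\boldsymbol v\mid\mathbf 0\le\boldsymbol x\le\boldsymbol w,\ \mathbf 1^\mathsf T\boldsymbol x=\mu\}.\tag{4}$$

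Let the *tail mean* $m_k(\boldsymbol v)$ be the average of the $k$ smallest entries of $\boldsymbol v$. It is $1$-Lipschitz in $\boldsymbol v$.

**Example 3.1.** *Let $S$ be even and $\kappa=1/(2S)$. If $\bar{\boldsymbol p}$ is a point mass, then $R(\boldsymbol v)=\kappa\,m_1(\boldsymbol v)$. If $\bar{\boldsymbol p}$ is uniform, then $R(\boldsymbol v)=m_{S/2}(\boldsymbol v)/2$, and only a $2/S$ fraction of the free mass reaches the worst state.*

In general, $R$ is not a tail mean. Because all capacities agree up to a factor of two, however, a large multiple of a tail mean can be subtracted from it without losing monotonicity.

**Lemma 3.2.** *Let $\kappa>0$, and let $k$ be an integer with $1\le k\le\max\{1,\mu/(2\kappa)\}$. Then $B(\boldsymbol y)=R(\boldsymbol y)-k\kappa\,m_k(\boldsymbol y)$ is non-decreasing in each coordinate. Moreover, $B(\mathbf 0)=0$ and $B(\boldsymbol y+t\mathbf 1)=B(\boldsymbol y)+(\mu-k\kappa)t$.*

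Fix an integer $b\ge2$ and let $J=1+\lfloor\log_bS\rfloor$. Collect $J$ tail means in the vector $\boldsymbol m(\boldsymbol y)=(m_{b^j}(\boldsymbol y))_{j=0}^{J-1}$. For a pair with $\kappa>0$, apply Lemma 3.2 with the largest admissible power $k=b^{j(s,a)}$, and set $\alpha_{s,a}=k\kappa$. Maximality of $k$ gives

$$\mu_{s,a}/(2b)\le\alpha_{s,a}\le\mu_{s,a}.\tag{5}$$

For a pair with $\kappa=0$, set $B_{s,a}=0$, $\alpha_{s,a}=0$, and $j(s,a)=0$.

Now take a guess $\boldsymbol y\in[0,H]^S$ of the value function and a separate guess $\boldsymbol h\in[0,H]^J$ of its tail means. Let $V(\boldsymbol y,\boldsymbol h)$ be the solution $\boldsymbol v$ of

$$v_s=\max_a\Big\{\underbrace{r_{s,a}+\gamma B_{s,a}(\boldsymbol y)+\gamma\alpha_{s,a}h_{j(s,a)}}_{\text{reward}}+\gamma\boldsymbol\ell_{s,a}^\mathsf T\boldsymbol v\Big\}.\tag{6}$$

This is an ordinary MDP in which the free mass moves to an added absorbing state with zero reward.

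**Lemma 3.3.** *For each $\boldsymbol h\in[0,H]^J$, the map $V(\cdot,\boldsymbol h)$ sends $[0,H]^S$ into itself and is a $(1-1/(2b))$-contraction. Its fixed point $\boldsymbol y(\boldsymbol h)$ satisfies*

$$\|\boldsymbol y(\boldsymbol h)-\boldsymbol y(\boldsymbol h')\|\le\gamma\|\boldsymbol h-\boldsymbol h'\|,\qquad\boldsymbol y(\boldsymbol h^\star)=\boldsymbol v^\star\quad\text{for }\boldsymbol h^\star=\boldsymbol m(\boldsymbol v^\star).$$

The first contraction factor does not depend on $\gamma$ or on the budgets. All slow convergence is thus confined to the $J$-dimensional map

$$\boldsymbol g(\boldsymbol x)=\boldsymbol m(\boldsymbol y([\boldsymbol x])),$$

where $[\cdot]$ clips each coordinate to $[0,H]$. By Lemma 3.3, $\boldsymbol g$ is a $\gamma$-contraction on $\mathbb R^J$ with fixed point $\boldsymbol h^\star$.

### 3.2 Reduction Algorithm

Iterating $\boldsymbol g$ could take on the order of $H$ steps, so Algorithm 1 uses a multidimensional form of bisection. A point $\boldsymbol x\in\mathbb R^J$ divides space into $2J$ *pyramids*

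$$P_j^\pm(\boldsymbol x)=\{\boldsymbol z\mid\pm(z_j-x_j)=\|\boldsymbol z-\boldsymbol x\|\}.$$

We call $\boldsymbol x$ *balanced* for a region $Z$ if

$$\sum_j\big|\operatorname{vol}(Z\cap P_j^+(\boldsymbol x))-\operatorname{vol}(Z\cap P_j^-(\boldsymbol x))\big|\le\tfrac12\operatorname{vol}(Z).$$

---
**Algorithm 1** Reduction to ordinary MDPs

1. Let $\zeta\leftarrow\epsilon/(18H^3)$ and $Z\leftarrow[-1,H+1]^J$.
2. Find a balanced point $\boldsymbol x$ for $Z$, and let $\boldsymbol y\leftarrow\mathbf 0$.
3. Repeat $\lceil2b\ln(2H/\zeta)\rceil$ times: call the MDP solver for $\boldsymbol v$ with $\|\boldsymbol v-V(\boldsymbol y,[\boldsymbol x])\|\le\zeta/(4b)$, and let $\boldsymbol y\leftarrow[\boldsymbol v]$.
4. Let $\boldsymbol f\leftarrow\boldsymbol m(\boldsymbol y)$. If $\|\boldsymbol f-\boldsymbol x\|\le7H\zeta$, **return** $\boldsymbol y$ and a policy that attains the maximum in (2) at $\boldsymbol y$.
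5. For each $j$, remove from $Z$ the pyramid $P_j^+(\boldsymbol x)$ if $f_j\le x_j$, and $P_j^-(\boldsymbol x)$ otherwise. Go to Line 2.
---

**Lemma 3.4.** *Algorithm 1 stops within $Q=1+\lceil J\log_{4/3}((H+2)/(2\zeta))\rceil$ rounds, and its output satisfies $\|\boldsymbol y-\boldsymbol v^\star\|\le\epsilon/(2H)$. Throughout the run, $\operatorname{vol}(Z)\ge(2\zeta)^J$.*

**Lemma 3.5.** *All balanced points in a run can be computed deterministically in $(JQ)^{\mathcal O(J)}$ total time.*

This cost is exponential in $J$, but the base $b$ controls $J$. Taking $b$ to be a suitable power of $\mathcal L$ reduces the cost to $\tilde{\mathcal O}(S)$ and keeps Line 3 short.

**Theorem 3.6.** *Consider an SA-rectangular RMDP (2) with any budgets and any $\gamma\in(0,1)$. For an absolute constant $c$ and $b=\mathcal L^c$, Algorithm 1 computes $\boldsymbol v^\star$ to accuracy $\epsilon$ and an $\epsilon$-optimal policy. It takes $\tilde{\mathcal O}(N)$ time, plus $\mathcal O(\mathcal L^{c+3})$ calls that compute the optimal values of an ordinary MDP to accuracy $\epsilon/(72bH^4)$.*

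*These MDPs have $S+1$ states, $A$ actions, discount factor $\gamma$, rewards in $[0,1]$, and a common transition matrix with $\mathcal O(N)$ nonzero entries. With ordinary policy evaluation in place of optimization, the same algorithm computes $\boldsymbol v^\pi$ to accuracy $\epsilon$ for any stationary randomized policy $\pi$.*

An ordinary MDP is an RMDP with zero budgets, so the converse reduction is immediate.

We apply Theorem 3.6 to two published results for ordinary MDPs, both of which hold with high probability. First, an $\epsilon$-optimal policy can be found in $\tilde{\mathcal O}(S^2A+S^{2.5})$ time (van den Brand et al., 2021). Second, the value of a policy solves a strictly row diagonally dominant linear system, and can be computed to accuracy $\epsilon$ in $\tilde{\mathcal O}(N)$ time (Cohen et al., 2016, 2018).

**Corollary 3.7.** *For an SA-rectangular RMDP (2), with probability at least $1-\delta$, one can compute an $\epsilon$-optimal policy in $\tilde{\mathcal O}(S^2A+S^{2.5})$ time, and the robust value of a given stationary policy to accuracy $\epsilon$ in $\tilde{\mathcal O}(N)$ time.*

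## 4 Solving S-Rectangular RMDPs in Input-Sparsity Time

In the S-rectangular model, the floor depends on how nature divides its budget, so Section 3 does not apply. We instead make most Bellman updates sublinear in the input size.

Fix a pair $(s,a)$ and $\boldsymbol v\in[0,H]^S$. Dualizing the constraint $\mathbf 1^\mathsf T\boldsymbol p=1$ in (1) leads to

$$F(\xi,\lambda,\boldsymbol v)=\lambda-\xi\sum_{i=1}^S(\lambda-v_i)_++\underbrace{\sum_{i:\bar p_i>0}\varphi_{\xi,\lambda}(\bar p_i,v_i)}_{\Phi(\boldsymbol v)},\tag{7}$$

where $\varphi_{\xi,\lambda}(p,x)=(p-\xi)_+(x-\lambda)_+-p(\lambda-x)_+$.

**Lemma 4.1.** *For $\xi\in[0,1]$, we have $q(\xi,\boldsymbol v)=r+\gamma\max_{\lambda\in[0,H]}F(\xi,\lambda,\boldsymbol v)$. On this domain, $F$ is concave in $\lambda$ and $SH$-Lipschitz in each of $\xi$ and $\lambda$. The function $\varphi_{\xi,\lambda}(p,\cdot)$ is $p$-Lipschitz.*

Nature may add mass to states that nominal samples never reach. In (7), all added mass appears in the first sum. That sum is shared by all pairs, and sorting $\boldsymbol v$ once lets us evaluate it exactly. The remaining term $\Phi$ is suited to sampling from $\bar{\boldsymbol p}$, because its sensitivity to $v_i$ is at most $\bar p_i$.

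Consider iterates with $\|\boldsymbol v^{t+1}-\boldsymbol v^t\|\le\eta$. Let $K=\lfloor\log_4N_{s,a}\rfloor$ and $t_k=2^k\lfloor t/2^k\rfloor$. Then

$$\Phi(\boldsymbol v^t)=\Phi(\boldsymbol v^{t_K})+\sum_{k<K:\ t_k\ne t_{k+1}}\big(\Phi(\boldsymbol v^{t_k})-\Phi(\boldsymbol v^{t_k-2^k})\big).\tag{8}$$

We keep the first term exactly. At each time $\tau$ that is an odd multiple of $2^k$ with $k<K$, we draw $4^kn_0$ independent states $i$ from $\bar{\boldsymbol p}$, where $n_0$ is chosen below. We estimate the corresponding difference by the sample average of

$$\big(\varphi_{\xi,\lambda}(\bar p_i,v_i^\tau)-\varphi_{\xi,\lambda}(\bar p_i,v_i^{\tau-2^k})\big)/\bar p_i.\tag{9}$$

Later updates will need values of $(\xi,\lambda)$ that are not yet known. We therefore store each term as a weighted set of planar points $(p,x)$. Since $\varphi_{\xi,\lambda}$ is polynomial on three axis-parallel regions, a range tree evaluates the term at any $(\xi,\lambda)$ in polylogarithmic time.

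The estimate need not be concave in $\lambda$ or monotone in $\xi$. The next lemma shows that a bisection method for (3) tolerates this.

**Lemma 4.2.** *Fix $s$, $\boldsymbol v\in[0,H]^S$, and $e\in(0,1]$. Suppose that, for each action, $F(\cdot,\cdot,\boldsymbol v)$ can be evaluated with error at most $e$ throughout $[0,1]\times[0,H]$. Let $n=\lceil\log_{3/2}(SH^2/e)\rceil$. Then $\mathcal O(n^3)$ evaluations and operations per action give $(\mathfrak T\boldsymbol v)_s$ with error at most $(2n+4)e$.*

Optimal policies may be randomized, so recovering one from approximate values needs a separate step.

**Lemma 4.3.** *Given $\boldsymbol v\in[0,H]^S$ with $\|\boldsymbol v-\boldsymbol v^\star\|\le\epsilon/(10H)$, an $\epsilon$-optimal policy can be computed in $\tilde{\mathcal O}(N)$ time.*

---
**Algorithm 2** Robust value iteration with sampled dual functions

1. Let $\boldsymbol v^0\leftarrow\mathbf 0$, $\theta\leftarrow H$, and $M\leftarrow\lceil2H\rceil$.
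2. Let $\eta\leftarrow\theta/H$. For $t=0,\dots,M-1$:
   - For each pair, store $\Phi(\boldsymbol v^t)$ exactly if $2^K$ divides $t$. Otherwise, store a new sample (9) with $\tau=t$.
   - For each state, compute an estimate $u_s$ of $(\mathfrak T\boldsymbol v^t)_s$ from (7), (8), and Lemma 4.2.
   - Let $v_s^{t+1}$ be the point of $[v_s^t-\eta,v_s^t+\eta]\cap[0,H]$ closest to $u_s$.
3. Let $\boldsymbol v^0\leftarrow\boldsymbol v^M$ and $\theta\leftarrow\theta/2$. If $\theta>\epsilon/(10H)$, go to Line 2.
4. **Return** $\boldsymbol v^0$ and the policy from Lemma 4.3.
---

**Theorem 4.4.** *Consider an S-rectangular RMDP (3) with any budgets and any $\gamma\in(0,1)$. For a suitable $n_0=\mathcal O(\mathcal L^5)$, with probability at least $1-\delta$, Algorithm 2 computes $\boldsymbol v^\star$ to accuracy $\epsilon$ and an $\epsilon$-optimal policy. Its running time is*

$$\tilde{\mathcal O}\Big(N+H\sum_{s,a}\sqrt{N_{s,a}}\Big)\subseteq\tilde{\mathcal O}\big(N+H\sqrt{NSA}\big)\subseteq\tilde{\mathcal O}(N+SAH^2).$$

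*The same bounds hold for SA-rectangular RMDPs.*

Appendix B extends these bounds to $L_1$ and $L_2$ balls.

## 5 Comparison of Running Times

Table 1 compares our bounds with value iteration. We credit value iteration with a sparse implementation that takes $\tilde{\mathcal O}(N)$ time per sweep.

| Task | Value iteration | This paper | Nearly linear in $N$ when |
|---|---|---|---|
| SA-rectangular evaluation | $\tilde{\mathcal O}(NH)$ | $\tilde{\mathcal O}(N)$ | always |
| SA-rectangular optimization | $\tilde{\mathcal O}(NH)$ | $\tilde{\mathcal O}(S^2A+S^{2.5})$ | $N=\Omega(S^2A)$ and $A\ge\sqrt S$ |
| S- or SA-rectangular optimization | $\tilde{\mathcal O}(NH)$ | $\tilde{\mathcal O}(N+H\sqrt{NSA})$ | $N\ge SAH^2$ |

Table 1: Time to reach accuracy $\epsilon$. The new bounds use randomization.

For example, let $A=S$, as in the inventory benchmark of Behzadian, Petrik, and Ho (2021). One sweep of their Bellman operator takes $\tilde{\mathcal O}(S^3)$ time. We solve the whole SA-rectangular problem within this bound for every discount factor, and the whole S-rectangular problem when $H\le\sqrt S$. These comparisons are asymptotic. The hidden logarithmic powers are large, and we have not implemented the algorithms.

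## 6 Conclusion

For SA-rectangular $L_\infty$ balls over the whole simplex, robustness adds only polylogarithmic factors to the cost of solving an MDP. Any faster high-accuracy algorithm for ordinary MDPs transfers to this model. For S-rectangular sets, we obtained nearly linear time when $N\ge SAH^2$. We did not obtain a reduction to ordinary MDPs in that case, and our bound remains linear in $H$. Whether such a reduction exists is the main question left open.

## A Technical Results and Proofs

### A.1 Proofs of Results in Section 3

*Proof of Lemma 3.2.* Fix an ordering of the states, and consider the closed cone of vectors $\boldsymbol y$ that are non-decreasing in this order. Filling the capacities in order, until mass $\mu$ is placed, gives a vector $\boldsymbol x$ that is optimal in (4) throughout the cone.

Each of the first $k$ states receives at least $\kappa$. If $k=1$, the first state $i$ receives $\min\{\mu,w_i\}\ge\kappa$. If $k>1$, the first $k$ capacities sum to at most $2k\kappa\le\mu$, so all of them are filled.

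On this cone, $B$ is therefore linear, with non-negative coefficients that sum to $\mu-k\kappa$. This gives both identities. The cones divide any segment from $\boldsymbol y$ to $\boldsymbol y'\ge\boldsymbol y$ into finitely many pieces, and $B$ is non-decreasing along each piece. $\square$

*Proof of Lemma 3.3.* Lemma 3.2 implies $|B(\boldsymbol y)-B(\boldsymbol y')|\le(\mu-\alpha)\|\boldsymbol y-\boldsymbol y'\|$, and $0\le B\le(\mu-\alpha)H$ on $[0,H]^S$. Each reward in (6) thus lies in $[0,1+\gamma\mu H]$. Since $1+\gamma H=H$, the right side of (6) preserves $[0,H]^S$. Hence $V(\boldsymbol y,\boldsymbol h)\in[0,H]^S$.

Let $\boldsymbol v=V(\boldsymbol y,\boldsymbol h)$ and $\boldsymbol v'=V(\boldsymbol y',\boldsymbol h')$. Write $D=\|\boldsymbol v-\boldsymbol v'\|$, $D_y=\|\boldsymbol y-\boldsymbol y'\|$, and $D_h=\|\boldsymbol h-\boldsymbol h'\|$. By symmetry, assume $v_s-v_s'=D$ for some $s$. An action that attains the maximum for $v_s$ gives

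$$D\le\gamma\big((\mu-\alpha)D_y+\alpha D_h+(1-\mu)D\big).\tag{10}$$

If $\mu=0$, then $D=0$. Otherwise, $1-\gamma(1-\mu)\ge\mu$ and (5) give

$$D\le\gamma\big((1-t)D_y+tD_h\big),\qquad t=\alpha/\mu\in[1/(2b),1].$$

Taking $D_h=0$ proves the contraction claim. At the two fixed points we have $D_y=D$. Then $D\le\gamma\max\{D,D_h\}$, and so $D\le\gamma D_h$.

Finally, $B_{s,a}(\boldsymbol v^\star)+\alpha_{s,a}h^\star_{j(s,a)}=R_{s,a}(\boldsymbol v^\star)$. By (2) and (4), $\boldsymbol v^\star$ solves (6) for $(\boldsymbol y,\boldsymbol h)=(\boldsymbol v^\star,\boldsymbol h^\star)$. Thus $\boldsymbol y(\boldsymbol h^\star)=\boldsymbol v^\star$. $\square$

*Proof of Lemma 3.4.* Clipping does not increase the solver's error. After $i$ repetitions in Line 3, Lemma 3.3 gives

$$\|\boldsymbol y-\boldsymbol y([\boldsymbol x])\|\le(1-1/(2b))^iH+2b\cdot\zeta/(4b).$$

This is at most $\zeta$ at the end of the line. Hence $\|\boldsymbol f-\boldsymbol g(\boldsymbol x)\|\le\zeta$.

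Let $D=\|\boldsymbol x-\boldsymbol h^\star\|$. Since $\boldsymbol g$ is a $\gamma$-contraction,

$$D/H\le\|\boldsymbol g(\boldsymbol x)-\boldsymbol x\|\le2D.$$

If the algorithm stops, then $D\le8H^2\zeta$, and therefore $\|\boldsymbol y-\boldsymbol v^\star\|\le\zeta+D\le\epsilon/(2H)$. If it does not stop, then $D>3H\zeta$.

We claim that the cube $\{\boldsymbol z\mid\|\boldsymbol z-\boldsymbol h^\star\|\le\zeta\}$ stays in $Z$. It lies in $Z$ initially. Suppose that one of its points belongs to $P_j^+(\boldsymbol x)$ in a round that does not stop. Then $h_j^\star-x_j\ge D-2\zeta$, so

$$f_j-x_j\ge h_j^\star-\gamma D-\zeta-x_j\ge D/H-3\zeta>0.$$

Thus $P_j^+(\boldsymbol x)$ is not removed. The argument for $P_j^-(\boldsymbol x)$ is symmetric. This proves the claim and the bound $\operatorname{vol}(Z)\ge(2\zeta)^J$.

The pyramids partition space up to a null set. By balance, removing one pyramid from each opposite pair removes at least a quarter of the volume of $Z$. The initial volume is $(H+2)^J$, so there are at most $Q-1$ rounds that do not stop. $\square$

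*Proof of Lemma 3.5.* Let $\boldsymbol z$ be uniform on $Z$, and define $\Psi(\boldsymbol x)=\mathbb E\|\boldsymbol x-\boldsymbol z\|$. This function is convex and differentiable, with

$$\partial_j\Psi(\boldsymbol x)=\Pr[\boldsymbol z\in P_j^-(\boldsymbol x)]-\Pr[\boldsymbol z\in P_j^+(\boldsymbol x)].$$

A point is therefore balanced exactly when $\|\nabla\Psi(\boldsymbol x)\|_1\le1/2$. Some minimizer $\boldsymbol x^\circ$ of $\Psi$ lies in the initial cube, because projecting onto that cube cannot increase $\Psi$. Let $W=H+2$ be its side length.

*Smoothness.* The pyramid containing $\boldsymbol z$ is determined by the signs of $J^2$ affine forms, namely $z_j-x_j$ and $(z_i-x_i)\pm(z_j-x_j)$ for $i<j$. Moving $\boldsymbol x$ by a distance $t$ changes a sign only where the form has absolute value at most $2t$. Each such slab has volume at most $4tW^{J-1}$ within the cube. Since $\operatorname{vol}(Z)\ge(2\zeta)^J$, the gradient is Lipschitz in the Euclidean norm with constant $\Lambda=8J^2(W/(2\zeta))^J$.

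*Search.* The co-coercivity inequality for smooth convex functions gives

$$\nabla\Psi(\boldsymbol x)^\mathsf T(\boldsymbol x-\boldsymbol x^\circ)\ge\|\nabla\Psi(\boldsymbol x)\|_2^2/\Lambda.$$

If $\boldsymbol x$ is not balanced, then $\|\nabla\Psi(\boldsymbol x)\|_2>1/(2\sqrt J)$. The halfspace $\{\boldsymbol x'\mid\nabla\Psi(\boldsymbol x)^\mathsf T(\boldsymbol x'-\boldsymbol x)\le0\}$ then contains the Euclidean ball of radius $1/(2\sqrt J\Lambda)$ around $\boldsymbol x^\circ$.

Run the ellipsoid method with these cuts, starting from the ball of radius $\sqrt JW$ around the center of the cube. For $J=1$, this is bisection. Every ellipsoid contains the small ball, and each cut multiplies the volume by at most $\exp(-1/(2J+2))$. The method therefore reaches a balanced center within $\mathcal O(J^2\log(JW\Lambda))$ steps, which is polynomial in $J$ and $Q$.

*Gradients.* Up to null sets, each $Z\cap P_j^\pm(\boldsymbol x)$ is a union of cells in an arrangement of $n\le(Q+1)J^2+2J$ hyperplanes. The sign vector of a cell determines whether it belongs to this union. Starting from the cube, insert the hyperplanes one at a time and retain the cells of positive volume. There are at most $(n+1)^J$ such cells.

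The recursion of Lasserre (1983) expresses the volume of a polytope with $n$ inequalities through at most $n$ volumes in one dimension less. It therefore computes each cell volume in $n^{\mathcal O(J)}$ operations. One gradient costs $n^{\mathcal O(J)}$, and summing over all steps and rounds proves the lemma. $\square$

*Proof of Theorem 3.6.* Lemma 3.4 gives the accuracy of $\boldsymbol y$. The returned policy satisfies $\mathfrak T^\pi\boldsymbol y=\mathfrak T\boldsymbol y$, so contraction gives

$$\|\boldsymbol v^\star-\boldsymbol v^\pi\|\le2\gamma H\|\boldsymbol y-\boldsymbol v^\star\|\le\epsilon.$$

For every $b\ge2$, we have $J\le\mathcal L$ and $Q=\mathcal O(\mathcal L^2)$. The cost in Lemma 3.5 is thus at most $\mathcal L^{cJ}$, for an absolute integer $c$ that does not depend on $b$. With $b=\mathcal L^c$, this equals $b^J\le bS=\tilde{\mathcal O}(S)$.

There are $\mathcal O(Qb\mathcal L)=\mathcal O(\mathcal L^{c+3})$ solver calls. The rewards in (6) lie in $[0,H]$. After they are divided by $H$, the required accuracy is $\zeta/(4bH)=\epsilon/(72bH^4)$. The transition matrix depends only on the floors and has at most $N+(S+1)A$ nonzero entries.

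To form the rewards, sort $\boldsymbol y$ and store its prefix sums. For each pair, sort its support in the same order, and store the prefix sums of $\min\{\bar p_i,\kappa\}$ and $\min\{\bar p_i,\kappa\}y_i$. The capacity and the cost of filling any initial segment of states then take $\tilde{\mathcal O}(1)$ time to compute. Binary search for the last state filled gives $R_{s,a}(\boldsymbol y)$. Preparing one call, or computing the final policy, therefore takes $\tilde{\mathcal O}(N)$ time.

For policy evaluation, replace the maxima in (2) and (6) by averages under $\pi$. Inequality (10) then holds with $\mu$ and $\alpha$ replaced by their averages, which still satisfy (5). The remaining arguments apply with $\boldsymbol v^\pi$ in place of $\boldsymbol v^\star$. $\square$

*Proof of Corollary 3.7.* For optimization, answer each call by computing a near-optimal policy and evaluating it with the two cited algorithms. For evaluation, only the linear solver is needed. Taking the coordinatewise median of $\mathcal O(\mathcal L)$ independent runs makes the failure probability of each call small enough for a union bound over all calls. $\square$

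### A.2 Proofs of Results in Section 4

*Proof of Lemma 4.1.* The Lagrangian dual function of the minimization in (1) is

$$\lambda+\sum_i\min\{p_i(v_i-\lambda)\mid(\bar p_i-\xi)_+\le p_i\le\bar p_i+\xi\}.$$

This equals (7) and is concave in $\lambda$, and linear programming duality applies. Its slope in $\lambda$ is $1-\sum_i(\bar p_i-\xi)_+\in[0,1]$ below $\min_iv_i$, and $-S\xi$ above $\max_iv_i$. A maximizer therefore lies in $[0,H]$, and all slopes have magnitude at most $S$. The slope in $\xi$ has magnitude at most $\sum_i|v_i-\lambda|\le SH$. The slopes of $\varphi_{\xi,\lambda}(p,\cdot)$ are $p$ and $(p-\xi)_+$. $\square$

*Proof of Lemma 4.2.* Write $q_a(\xi)=q_{s,a}(\xi,\boldsymbol v)$ and $T=(\mathfrak T\boldsymbol v)_s$. We use three nested searches.

*Search over $\lambda$.* Evaluate $F$ at the two trisection points $\lambda_1<\lambda_2$ of the current interval. Discard the outer third next to the smaller estimate. If the left third is discarded, then $F(\lambda_1)-F(\lambda_2)\le2e$, and concavity gives $F\le F(\lambda_1)+2e$ on that third. The other case is symmetric. Each step thus lowers the maximum over the interval by at most $2e$.

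After $n$ steps, $F$ varies by at most $e$ on the interval. One more evaluation gives an estimate $\hat q_a(\xi)$ with error at most $e'=(2n+2)e$. This already suffices for (2).

*Search over $\xi$.* Given a level $u$, set $\xi_a=0$ if $\hat q_a(0)\le u$. Otherwise, set $\xi_a=\infty$ if $\hat q_a(1)>u$. In the remaining case, $n$ bisection steps find $\xi_a$ with

$$\hat q_a(\xi_a)\le u<\hat q_a(\xi_a-2^{-n}).$$

Accept $u$ if $\sum_a\xi_a\le\kappa_s$. By (3), acceptance implies $T\le u+e'$.

Suppose that $u$ is rejected, and let $\boldsymbol\xi^\star\in[0,1]^A$ be optimal on the right side of (3). Some action has $\xi_a>\xi_a^\star$. If $\xi_a=\infty$, then $T\ge q_a(1)>u-e'$. Otherwise,

$$T\ge q_a(\xi_a^\star)\ge q_a(\xi_a)\ge q_a(\xi_a-2^{-n})-e>u-e'-e.$$

*Search over $u$.* Bisect $[0,H]$, lowering $u_{\max}$ on acceptance and raising $u_{\min}$ on rejection. This maintains $u_{\min}-e'-e\le T\le u_{\max}+e'$. After $n$ steps the interval has length at most $e$, so its midpoint is within $e'+2e$ of $T$. $\square$

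*Proof of Lemma 4.3.* For SA-rectangular sets, use the greedy policy as in the proof of Theorem 3.6. For S-rectangular sets, let $\nu=\epsilon/(5H)$, so that $\|\mathfrak T\boldsymbol v-\boldsymbol v\|\le\nu$. Fix a state $s$, write $\kappa=\kappa_s$, and define

$$\tilde q_a(\xi)=q_{s,a}(\xi,\boldsymbol v)-\frac{\nu\xi}{1+\kappa},\qquad G_a(u)=\min\{\xi\ge0\mid\tilde q_a(\xi)\le u\}.$$

Each $\tilde q_a$ is Lipschitz with constant $\Gamma=SH+1$. Each $G_a$ is finite, convex, non-increasing, and $(1+\kappa)/\nu$-Lipschitz.

Let $u_1=v_s-4\nu$ and $u_2=v_s-3\nu$. By (3), every $\boldsymbol\xi\in\Xi_s$ has $\max_a\tilde q_a(\xi_a)\ge u_2+\nu$. It follows that

$$\sum_aG_a(u_2)\ge\kappa+\nu/\Gamma.\tag{11}$$

Otherwise, lowering each $G_a(u_2)$ by less than $\nu/\Gamma$ would give a feasible allocation with all responses below $u_2+\nu$.

Set $\omega_a=G_a(u_1)-G_a(u_2)\ge0$. For every real $z$,

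$$G_a(z)\ge G_a(u_2)-\omega_a(z-u_1)/\nu.$$

This follows from monotonicity on $[u_1,u_2]$ and from convexity outside it. Take any $\boldsymbol\xi\in\Xi_s$ and put $z_a=\tilde q_a(\xi_a)$, so that $G_a(z_a)\le\xi_a$. Summing over actions and using (11) gives

$$\sum_a\omega_a(z_a-u_1)\ge\nu^2/\Gamma.$$

Since $|z_a-u_1|\le2H$, the sum remains positive if each $\omega_a$ is replaced by some $\hat\omega_a\ge0$ within $\nu^2/(4AH\Gamma)$ of it. In particular, $\hat{\boldsymbol\omega}\ne\mathbf 0$.

Let $\pi(s)$ be proportional to $\hat{\boldsymbol\omega}$. As $q_{s,a}\ge\tilde q_a$, we obtain $\mathfrak T^\pi\boldsymbol v\ge\boldsymbol v-4\nu\mathbf 1$. Iterating gives $\boldsymbol v^\pi\ge\boldsymbol v-4\nu H\mathbf 1\ge\boldsymbol v^\star-\epsilon\mathbf 1$.

It remains to compute the weights. The values $G_a(u_1)$ and $G_a(u_2)$ lie in $[0,2H(1+\kappa)/\nu]$. Bisection with response error $e$ returns a point between $G_a(u+e)$ and $G_a(u-e)$, up to the final interval length. By the Lipschitz bound on $G_a$, it suffices to take $\mathcal O(\mathcal L)$ steps with $\log(1/e)=\mathcal O(\mathcal L)$. Each response takes $\tilde{\mathcal O}(N_{s,a})$ time, using the search over $\lambda$ with exact values of (7). $\square$

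*Proof of Theorem 4.4.* Call one execution of Line 2 a phase. There are $\mathcal O(\mathcal L)$ phases, and in each of them $\epsilon/(10H^2)<\eta\le1$. Set $e=\eta/(C\mathcal L)$, where the absolute constant $C$ is large enough that the error in Lemma 4.2 is at most $\eta/4$.

*Sampling error.* Round each query $(\xi,\lambda)$ down to a fixed grid with spacing $e/(4SH)$. By Lemma 4.1, this changes $F$ by at most $e/2$.

Condition on the history before a sample is drawn. The two iterates in (9) are then fixed, and they differ by at most $2^k\eta$ because every step is truncated. By Lemma 4.1, each term (9) has magnitude at most $2^k\eta$. Its expectation is the required difference of $\Phi$. By Hoeffding's inequality, the error at a given grid point exceeds $e/(2\mathcal L)$ with probability at most

$$2\exp\big(-n_0/(8C^2\mathcal L^4)\big).$$

There are $2^{\mathcal O(\mathcal L)}$ combinations of grid point, pair, time, and phase. For a suitable $n_0=\mathcal O(\mathcal L^5)$, all these estimates are accurate with probability at least $1-\delta$. We assume this event from now on. Since (8) has at most $K\le\mathcal L$ sampled terms, every evaluation of $F$ has error at most $e$, including adaptively chosen ones. Hence $|u_s-(\mathfrak T\boldsymbol v^t)_s|\le\eta/4$.

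*Convergence.* Let $D_t=\|\boldsymbol v^t-\boldsymbol v^\star\|$, and suppose that $D_0\le\theta$. This holds in the first phase. The update satisfies

$$\min\{u_s,v_s^t+\eta,H\}\le v_s^{t+1}\le\max\{u_s,v_s^t-\eta,0\}.$$

Therefore $D_{t+1}\le\max\{\gamma D_t+\eta/4,\ D_t-\eta\}$. The right side is increasing in $D_t$, and it is at most $D_t-\eta/4$ when $D_t\ge\theta/2$. By induction, $D_t\le\max\{\theta/2,\ \theta-t\eta/4\}$, and so $D_M\le\theta/2$. The final vector thus satisfies the hypothesis of Lemma 4.3.

*Running time.* Sorting each iterate costs $\tilde{\mathcal O}(S)$. Prefix sums then give the shared term of (7) in $\tilde{\mathcal O}(1)$ time. Prefix sums of $\bar{\boldsymbol p}_{s,a}$ likewise allow each state to be sampled in $\tilde{\mathcal O}(1)$ time.

On each of the regions $\{x\le\lambda\}$, $\{x>\lambda,p\le\xi\}$, and $\{x>\lambda,p>\xi\}$, the function $\varphi_{\xi,\lambda}$ is a linear combination of $1,p,x,px$. A planar range tree that stores weighted sums of these monomials is built in nearly linear time and evaluates a stored term in $\tilde{\mathcal O}(1)$ time.

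Within a phase, each pair stores at most $1+M/2^K$ exact terms of size $N_{s,a}$. For each $k<K$, it stores at most $M/2^k$ samples of size $4^kn_0$. It also makes $\tilde{\mathcal O}(M)$ queries. Since $2^K\le\sqrt{N_{s,a}}<2^{K+1}$, its total cost is

$$\tilde{\mathcal O}\Big(N_{s,a}+\frac{MN_{s,a}}{2^K}+M\sum_{k<K}2^k+M\Big)=\tilde{\mathcal O}\big(N_{s,a}+H\sqrt{N_{s,a}}\big).$$

Summing over pairs and phases gives the first bound. The other two follow from the Cauchy–Schwarz inequality and $2H\sqrt{NSA}\le N+SAH^2$. $\square$

## B Extension to $L_1$ and $L_2$ Ambiguity Sets

**Proposition B.1.** *The accuracy and time bounds of Theorem 4.4 remain valid, with $n_0=\tilde{\mathcal O}(1)$, when the norm in (1) is replaced by the $L_1$- or $L_2$-norm.*

*Proof.* The response remains convex, non-increasing, and $SH$-Lipschitz in $\xi$. It is constant for $\xi\ge2$, so we search over $\xi\in[0,2]$ and may assume $\kappa_s\le2A$. It suffices to replace the dual function (7).

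For $L_1$, nature removes mass $\xi/2$ from the highest-valued states and places it on the lowest-valued state. Dualizing the amount removed gives

$$F=-\frac\xi2\big(\lambda-\min_iv_i\big)+\sum_{i:\bar p_i>0}\bar p_i\min\{v_i,\lambda\},\qquad\lambda\in[0,H].$$

The proof of Theorem 4.4 applies with $\varphi(p,x)=p\min\{x,\lambda\}$.

For $L_2$, also dualize the constraint $\frac12\|\boldsymbol p-\bar{\boldsymbol p}\|_2^2\le\frac12\xi^2$, with a multiplier $\beta>0$. This gives

$$F=\lambda-\frac{\beta\xi^2}2-\frac1{2\beta}\sum_i(\lambda-v_i)_+^2+\sum_{i:\bar p_i>0}\varphi(\bar p_i,v_i),$$

where, with $t=x-\lambda$,

$$\varphi(p,x)=\begin{cases}pt&t\le0,\\ pt-t^2/(2\beta)&0<t\le\beta p,\\ \beta p^2/2&t>\beta p.\end{cases}$$

Again the first sum is shared by all pairs, and $\varphi(p,\cdot)$ is $p$-Lipschitz. The function $F$ is jointly concave in $(\lambda,\beta)$. Its slope in $\lambda$ is non-negative at $\min_iv_i$ and non-positive at $\max_iv_i$, so

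$$E(\beta):=\max_{\lambda\in[0,H]}F=\min_{\boldsymbol p\in\Delta^S}\Big\{\boldsymbol p^\mathsf T\boldsymbol v+\frac\beta2\big(\|\boldsymbol p-\bar{\boldsymbol p}\|_2^2-\xi^2\big)\Big\}.$$

Let $\sigma$ be the minimum in (1), so that $E\le\sigma$. We claim that $E(\beta)\ge\sigma-e$ for some $\beta\in[e/2,\,2SH^2/e]$. The minimizer $\boldsymbol p_\beta$ is continuous in $\beta$, which leaves three cases.

- If $\|\boldsymbol p_\beta-\bar{\boldsymbol p}\|_2=\xi$ somewhere in the interval, then $E(\beta)\ge\sigma$ there.
- If the distance is always less than $\xi$, then $\boldsymbol p_{e/2}$ is feasible, and $E(e/2)\ge\sigma-e\xi^2/4\ge\sigma-e$.
- If the distance always exceeds $\xi$, take $\beta=2SH^2/e$. Comparing $\boldsymbol p_\beta$ with $\bar{\boldsymbol p}$ gives $\|\boldsymbol p_\beta-\bar{\boldsymbol p}\|_2\le2\|\boldsymbol v\|_2/\beta$. Hence $E(\beta)\ge\boldsymbol p_\beta^\mathsf T\boldsymbol v\ge\bar{\boldsymbol p}^\mathsf T\boldsymbol v-2\|\boldsymbol v\|_2^2/\beta\ge\sigma-e$.

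The resulting box for $(\xi,\lambda,\beta)$ has side lengths polynomial in $S$, $H$, and $1/e$, and the Lipschitz constants of $F$ on it are polynomial as well. A grid of $2^{\mathcal O(\mathcal L)}$ points therefore suffices for the union bound. Nesting the trisection search over $\lambda$ inside one over $\beta$ evaluates the response with error $\mathcal O(\mathcal L^2e)$. We thus take $e=\eta/(C\mathcal L^2)$ and $n_0=\mathcal O(\mathcal L^7)$.

Finally, since $p>0$, sums over the three regions of $\varphi$ are differences of sums over halfplanes. A partition tree on $n$ weighted planar points is built in $\mathcal O(n\log n)$ time and returns a halfplane sum in $\sqrt n\log^{\mathcal O(1)}n$ time (Matoušek, 1992). Each stored term has $\tilde{\mathcal O}(N_{s,a})$ points. The queries therefore cost $\tilde{\mathcal O}(H\sqrt{N_{s,a}})$ per pair and phase, which leaves the time bound unchanged. $\square$
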